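# Hierarchical Coded Caching with Nonuniform Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-layer cache network with worst-case demands, both hops can run near their minimum rates at the same time, and uncoded cache contents suffice. We show that both facts can fail by unbounded factors when the hierarchy is deep and some files are more popular than others.

Consider a symmetric tree with $L$ layers, any memory size in each layer, and $K$ users. Requests follow a Zipf law of exponent $1<\alpha<2$ over at least $K^{1/(\alpha-1)}$ files. We determine the region of average rates to within a factor depending only on $\alpha$ and an additive $O(\log^2K)$. In the worst case over networks, the tension between the hops is $\Theta(L^{\alpha-1})$, and the gain from coding across files inside the caches is $\Theta(L^{1-1/\alpha})$. This gain comes from a new scheme that lets many classes of rarely requested files each use the same memory in full. When only the users have caches, all of one size, the scheme removes the tension for every tree and every popularity distribution, up to a constant factor and an additive $O(\log^2K)$. Any placement that encodes files separately can lose a factor $\Omega(L)$ in that setting.

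## I. Introduction

Content delivery networks arrange their caches in layers, largely because popularity is uneven. The most popular files are kept near the users, and less popular ones are kept higher up, where more requests meet.

Coded caching [2], [3] uses caches to create multicasting opportunities among users with different demands. Karamchandani, Niesen, Maddah-Ali, and Diggavi [1] extended it to two layers of caches under worst-case demands. They asked whether lowering the rate on one hop must raise it on the other. They proved that, up to a constant multiplicative and additive gap, there is no such *tension*. The same holds for worst-case demands on trees with caches only at the leaves [3].

Nonuniform demands have been studied mainly for a single shared link [4]. Order-optimal schemes are known for Zipf laws [5], for arbitrary popularities [6], and for multi-level popularities with many users per cache [7]. We are not aware of an approximation of the rate region that combines a hierarchy with nonuniform demands.

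All of these order-optimal schemes store uncoded pieces of files. Caches that mix different files are known to help [2], [9], [10], also in two-layer networks [11]. In the basic single-link model, however, they gain at most a factor of about two [8].

We ask three questions about a hierarchy with nonuniform demands. What is its rate region? Is there still no tension? Is uncoded placement still good enough?

We answer them for symmetric trees of any depth, under Zipf demands with $1<\alpha<2$ and a large library. The answer depends on how often a cache sees requests for a given popularity class. Classes that are *frequent* at a cache must divide its memory among themselves, whatever code is used. This creates tension that grows with the depth. Classes that are *rare* at a cache can be stored on top of one another, so that each benefits from the whole memory. No placement that encodes files separately can do this. If only the users have caches, of equal size, then all classes are rare, and we obtain a result for arbitrary trees and popularities.

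The main new tool is the *overlay scheme* of Section V-B. Its pairing of symbols whose coefficient matrices differ by a prescribed amount is borrowed from ergodic interference alignment [12]. Our converse divides memory among classes by a chain of entropy inequalities, in the spirit of [7], [13], and it thins the demands as in [4], [6].

Section II states the problem, and Section III recalls the facts we need. Section IV gives the results, and Section V gives the schemes. Sections VI and VII prove the two theorems, using the lower bounds of Appendix A. Appendix B derives the worst-case gaps.

## II. Problem Setting

A server holds $N$ independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each. It is the root, or layer $0$, of a tree. For $\ell=1,\dots,L$, each node of layer $\ell-1$ reaches its $K_\ell\ge1$ children over an error-free broadcast link. These links form *hop* $\ell$. The nodes of layer $L$ are the users. A node of layer $i\geq1$ has a cache of $M_iF$ bits. Let
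$$u_i=K_{i+1}\cdots K_L$$
be the number of users under a node of layer $i$. Thus $u_L=1$, a link of hop $\ell$ serves $u_{\ell-1}$ users, and there are $K=u_0\ge2$ users in total. The network of [1] is the case $L=2$.

In the placement phase, each cache stores an arbitrary function of the files. In the delivery phase, each user independently requests file $n$ with probability $p_n$, where $p_1\ge\dots\ge p_N$. All nodes learn the requests. The server sends a function of the files. Every other non-user node sends a function of its cache and of the message it received. Each user decodes from its cache and its received message. Message lengths may depend on the requests, but not on the file contents.

**Definition 1.** A tuple $(R_1,\dots,R_L)$ is *feasible* if there are codes with $F\to\infty$ and vanishing error probability in which each link of hop $\ell$ has expected message length at most $(R_\ell+o(1))F$. The set of feasible tuples is $\mathcal R^\star$.

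A placement is *separate* if every cache consists of $N$ strings, the $n$th being a function of $W_n$ alone. This includes uncoded placement and any per-file erasure code. We write $\mathcal R^{\rm sep}$ for the tuples feasible with separate placement and unrestricted delivery.

Logarithms are to base two. We ignore the rounding of file fractions, since $o(F)$ remaining bits can be sent uncoded.

## III. Preliminaries

We use the tree version of decentralized coded caching.

**Lemma 1** ([3, Section V-A]). *Let $\sigma\ge1$, and consider a tree with caches at its leaves, each requesting at most one file. There is an uncoded placement in which each cache holds a fraction $1/\sigma$ of every file, and a delivery in which a link above $y$ requesting caches has rate*
$$(\sigma-1)\bigl(1-(1-1/\sigma)^y\bigr)\le\min\{\sigma,y\}.$$
*The intermediate nodes only forward.*

The random placement in [3] can be replaced by a fixed partition of each file with the same proportions.

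For $j\ge0$, *class* $j$ consists of the files $2^j\le n<2^{j+1}$. In our schemes, an incomplete last class is padded with dummy files.

For the Zipf law $p_n\propto n^{-\alpha}$ with $1<\alpha<2$, put
$$\beta=\alpha-1,\qquad a=1+1/\beta,\qquad T_j=2^{-\beta j}.$$
Since $\sum_{n\ge x}n^{-\alpha}\le ax^{-\beta}$ for integers $x\ge1$,
$$\Pr\{\text{a request has class}\ge j\}\le aT_j,\qquad p_n\ge\frac{T_j}{4a\,2^j}\quad\text{for $n$ in class } j.\tag{1}$$
Let
$$\varepsilon_{i,j}=u_iT_j,\qquad\lambda_{i,j}=\max\{1,\varepsilon_{i,j}\}.$$
Up to a constant, $\varepsilon_{i,j}$ is the mean number of class-$j$ requests under a node of layer $i$. Class $j$ is *frequent* at layer $i$ if $\varepsilon_{i,j}>1$, and *rare* otherwise.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\alpha$. In statements that do not involve the Zipf law, these constants are absolute.

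## IV. Main Results

An *allocation* is an array $m_{i,j}\ge0$ with $\sum_jm_{i,j}\le M_i$ for every layer $i$. It defines two arrays of effective memories,
$$\mu^C_{i,j}=\min\Bigl\{M_i,\ \frac{m_{i,j}}{\varepsilon_{i,j}}\Bigr\},\qquad 
\mu^S_{i,j}=\min\Bigl\{m_{i,j},\ \frac{m_{i,j}}{\varepsilon_{i,j}}\Bigr\}.\tag{2}$$
Given either array $\mu$, call class $j$ *admissible* for hop $\ell$ if
$$2^j\le u_{\ell-1}T_j\Bigl(1+\sum_{i\ge\ell}\mu_{i,j}\Bigr).\tag{3}$$
Class $0$ is always admissible, and only finitely many classes are. Let $\rho_\ell(\mu)=u_{\ell-1}T_j$ for the largest admissible $j$.

Roughly, $u_{\ell-1}T_j$ is the cost of sending all requests beyond class $j$ uncoded. Condition (3) says that there is enough memory to serve the more popular files at the same cost.

**Definition 2.** Let
$$\mathcal R_C=\bigl\{(\rho_1(\mu^C),\dots,\rho_L(\mu^C)): m\text{ is an allocation}\bigr\}+\mathbb R_+^L,$$
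and define $\mathcal R_S$ in the same way from $\mu^S$.

**Theorem 1.** *Let the demands be Zipf with $1<\alpha<2$, and let $N\ge K^{1/(\alpha-1)}$. There is a constant $c$, depending only on $\alpha$, such that for all $L$, $K_1,\dots,K_L$, and $M_1,\dots,M_L$,*
$$c\,\mathcal R_C+c\log^2K\ \subseteq\ \mathcal R^\star\ \subseteq\ c^{-1}\mathcal R_C-1,\tag{4}$$
$$c\,\mathcal R_S+c\ \subseteq\ \mathcal R^{\rm sep}\ \subseteq\ c^{-1}\mathcal R_S-1.\tag{5}$$
*Scalars are added to every coordinate. The inner bound in (5) uses uncoded placement.*

The two regions differ only in the first entry of the minimum in (2). In $\mathcal R_C$, a rare class obtains the full memory $M_i$ while being charged only $\varepsilon_{i,j}M_i$. These charges form a geometric series, so all rare classes together cost $O(M_i)$. In $\mathcal R_S$, each class pays in full.

Theorem 1 answers the other two questions of Section I. Let $R_\ell^{\min}$ be the smallest $R_\ell$ in $\mathcal R^\star$.

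**Corollary 1.** *Under the assumptions of Theorem 1, the following hold.*

*(a) Tension. Some tuple in $\mathcal R^{\rm sep}$ satisfies $R_\ell\lesssim L^{\alpha-1}(R_\ell^{\min}+1)$ for all $\ell$. Conversely, for every large $L$ there is a network in which every feasible tuple has a hop with*
$$R_\ell\gtrsim L^{\alpha-1}\bigl(R_\ell^{\min}+\log^2K\bigr).$$

*(b) Coding across files. For every $R\in\mathcal R^\star$, some $R'\in\mathcal R^{\rm sep}$ satisfies $R'_\ell\lesssim L^{1-1/\alpha}(R_\ell+1)$ for all $\ell$. Conversely, for every large $L$ there are a network and an $R\in\mathcal R^\star$ such that every $R'\in\mathcal R^{\rm sep}$ has a hop with*
$$R'_\ell\gtrsim L^{1-1/\alpha}(R_\ell+1).$$

The network in (a) has its memory at mirrors, that is, at intermediate nodes serving many users. Our second theorem concerns memory at the users. It allows any rooted tree, with a rate for each link. Define
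$$r(u)=\sum_{n}\min\Bigl\{up_n,\ \frac1{\max\{M,1\}}\Bigr\}.$$

**Theorem 2.** *Consider any tree whose $K\geq 2$ leaves are users with caches of size $M$, with no other caches. Let $N$ and $p$ be arbitrary.*

*(a) In every code, a link that serves $u$ users has rate at least $r(u)/64-1$. There is one code in which every such link has rate $\lesssim r(u)+\log^2K$.*

*(b) For every $L\ge2$, there are such a network with $L$ symmetric layers and $\log K=O(L\log L)$, a popularity distribution, and an $R\in\mathcal R^\star$, for which every $R'\in\mathcal R^{\rm sep}$ has a hop with $R'_\ell\gtrsim L(R_\ell+1)$.*

The single-link lower bound in (a) is essentially that of [6]. What is new is that one placement meets it on all links at once.

The additive term in Theorem 2(a) cannot be replaced by a constant (Remark 1), but we do not know its best order. Theorem 1 does not cover $\alpha\le1$ or $\alpha\ge2$. Both theorems are asymptotic in $F$, and the overlay scheme needs very large files.

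## V. Caching Schemes

We give two basic schemes and then combine them. Sections V-B and V-C do not use the Zipf law.

### A. Separate Scheme

Put
$$\eta=\frac{1-\beta}2,\qquad\theta=\frac\eta2,\qquad\varphi(s,x)=\min\{x,\ s^{1-\theta}x^\theta\}.$$
The function $\varphi$ is concave and nondecreasing in $s$, and $\varphi(s,x)\ge\min\{s,x\}$.

The separate scheme serves class $j$ from layer $i$ with a parameter $\sigma\geq 1$. Each node of layer $i$ stores a fraction $1/\sigma$ of the class. It fetches its users' requests by Lemma 1, one per round, and passes them down uncoded.

**Lemma 2.** *In this scheme, a link serving $u$ users has rate $\lesssim\varphi(\sigma\lambda_{i,j},uT_j)$.*

*Suppose in addition that $\varepsilon_{i,j}\le1$, and that a node uses the scheme only when it also has a request of class at least $j$ that is served by other means. Then links above layer $i$ have rate $\lesssim\varphi(\sigma\varepsilon_{i,j}^\theta,uT_j)$.*

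*Proof.* Drop the indices of $\varepsilon$ and $\lambda$. The rate never exceeds the mean number of requests, which is at most $auT_j$. This suffices below layer $i$, where $uT_j\le\lambda$.

Now take a link above $n=u/u_i$ nodes of layer $i$. Let $Y$ be the number of requests fetched by one node. If $n_t$ nodes take part in round $t$, that round costs at most $\min\{\sigma,n_t\}\le\sigma^{1-\theta}n_t^\theta$. By Jensen's inequality, the rate is at most
$$\sigma^{1-\theta}n^\theta\sum_{t\ge1}\Pr\{Y\ge t\}^\theta .$$
By (1), $\Pr\{Y\ge t\}\le(a\varepsilon)^t/t!$. If $\varepsilon\le1$, the sum is therefore $\lesssim\varepsilon^\theta$. If $\varepsilon>1$, the terms with $t>2ea\varepsilon$ are at most $2^{-\theta t}$, so the sum is $\lesssim\varepsilon$. In both cases it is $\lesssim\lambda^{1-\theta}\varepsilon^\theta$. Since $n\varepsilon=uT_j$, the first claim follows.

In the second setting, $\Pr\{Y\ge t\}\le(a\varepsilon)^{t+1}/(t+1)!$, so the sum is $\lesssim\varepsilon^{2\theta}$. This gains a factor $\varepsilon^\theta\le\varepsilon^{\theta(1-\theta)}$. ∎

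### B. Overlay Scheme

Consider a tree with caches at its leaves, and a finite set of classes. Class $j$ is arranged as an array of files with $Q$ rows and $\sigma_j$ columns, where $Q$ is the same for all classes. For each cache $k$ and class $j$, fix a row vector $b_{k,j}\in\mathbb F_q^{\kappa_j}$.

Each cache requests at most one file. Let $\mathcal U_j$ be the set of caches that request from class $j$, and let $\mathcal U=\bigcup_j\mathcal U_j$.

**Lemma 3.** *There is a placement of $Q$ files' worth of data per cache with the following property. Suppose that, for each $j$, the vectors $(b_{k,j})_{k\in\mathcal U_j}$ are linearly independent. Then all requests can be met with every link carrying one message per class. The message for class $j$ is a function of that class alone, and its rate is at most*
$$2\min\bigl\{\sigma_j,\ \operatorname{rank}\{b_{k,j}:k\text{ below the link}\}\bigr\}.\tag{6}$$

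Thus each class pays at most twice its size divided by the whole memory $Q$, however many classes there are. On a link where its vectors have low rank, it pays less.

*Proof.* *Placement.* Let $\mathcal Y_j$ be the additive group of $\kappa_j\times\sigma_j$ matrices over $\mathbb F_q$, viewed as a subgroup of $\mathcal Y=\prod_j\mathcal Y_j$. A *position* is a pair $(y,\delta)$. Here $y=(y_j)\in\mathcal Y$, and $\delta$ consists of an offset $\delta_{k,j}\in\mathcal Y_j$ for every cache $k$ and class $j$.

Each file has one symbol of $\mathbb F_q$ at each position, and longer files are handled by repeating the scheme. Let $V_{j,r}(y,\delta)\in\mathbb F_q^{\sigma_j}$ be the column vector of the symbols at position $(y,\delta)$ of the files in row $r$ of class $j$. For every row and position, cache $k$ stores the single symbol
$$Z_k(r,y,\delta)=\sum_jb_{k,j}\,(y_j+\delta_{k,j})\,V_{j,r}(y+\delta_{k,j},\delta).\tag{7}$$
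This amounts to $Q$ files.

*Delivery.* Suppose cache $t\in\mathcal U_j$ wants the file in row $r_t$ and column $c_t$ of class $j$. By linear independence, there is a matrix $E_{t,j}\in\mathcal Y_j$ such that
$$b_{t,j}E_{t,j}=e_{c_t}^{\mathsf T},\qquad b_{k,j}E_{t,j}=0\quad\text{for }k\in\mathcal U_j\setminus\{t\},\tag{8}$$
where $e_c$ is the $c$th unit vector. Set $E_{t,j}=0$ for $t\in\mathcal U\setminus\mathcal U_j$. For each $t\in\mathcal U$, define a change of offsets $\Delta^t$ by
$$\Delta^t_{k,j}=\begin{cases}E_{t,j}&\text{if }k\in\mathcal U_j,\\0&\text{otherwise.}\end{cases}$$
For each class and position, the server forms two vectors in $\mathbb F_q^{\sigma_j}$:
$$X^0_j(y,\delta)=\sum_{t\in\mathcal U}V_{j,r_t}(y,\delta+\Delta^t),\qquad
X^1_j(y,\delta)=\sum_{t\in\mathcal U}V_{j,r_t}(y+E_{t,j},\delta+\Delta^t).$$

For a given link, choose a basis of the span of the row vectors $b_{k,j}y_j$, with $k$ ranging over the caches below the link. The link carries the products of these basis vectors with $X_j^0(y,\delta)$ and with $X_j^1(y,\delta)$. This gives (6). The spans shrink down the tree, so every node can compute its message from the one it receives. Cache $k$ learns $b_{k,j}y_jX^0_j(y,\delta)$ and $b_{k,j}y_jX^1_j(y,\delta)$ for all $j$, $y$, and $\delta$.

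*Decoding.* For each $(y,\delta)$, a requesting cache $k$ computes
$$\sum_{t\in\mathcal U}Z_k(r_t,y,\delta+\Delta^t).\tag{9}$$
Fix a class $j$ and write $y'=y+\delta_{k,j}$. By (7), the contribution of class $j$ to (9) is
$$\sum_{t\in\mathcal U}b_{k,j}\,(y'_j+\Delta^t_{k,j})\,V_{j,r_t}(y'+\Delta^t_{k,j},\delta+\Delta^t).$$
If $k\notin\mathcal U_j$, then every $\Delta^t_{k,j}$ is zero. The contribution is $b_{k,j}y'_jX_j^0(y',\delta)$, which the cache has received. If $k\in\mathcal U_j$, then by (8) the contribution is
$$b_{k,j}y'_jX_j^1(y',\delta)+e_{c_k}^{\mathsf T}V_{j,r_k}(y'+E_{k,j},\delta+\Delta^k).$$
After subtracting the received terms, the cache is left with the symbol of its requested file at position $(y+\delta_{k,j}+E_{k,j},\ \delta+\Delta^k)$. As $(y,\delta)$ runs over all positions, so does this position. ∎

The private offsets are what make the overlay efficient. They let the single combination (9) act as $X^1_j$ on the class that a cache wants, and as $X^0_j$ on all other classes. Each class then sends one interference-cancelling message in total, rather than one for every other class.

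### C. Choice of the Vectors $b_{k,j}$

We need vectors that are independent on a random set of requesters but have low rank on every subtree.

**Lemma 4.** *In the setting of Section V-B, suppose there are at most $K$ caches, acting independently, and each requests from class $j$ with probability $\pi_j$. Then all requests can be met with memory $Q$ so that, on every link above $n$ caches, the messages of class $j$ have rate*
$$\lesssim\min\{\sigma_j,n\pi_j\}+\log K.$$

*Proof.* Omit classes with $\pi_j=0$. Order the caches from left to right, and give them distinct labels $x_k\in\mathbb F_q$, where $q>K$ is a power of two. Let $w=6+\lceil2\log K\rceil$.

For class $j$, cut the caches into windows of $\omega=\lfloor w/(6\pi_j)\rfloor\ge w/(12\pi_j)$ consecutive caches, the last window possibly being shorter. Give each window its own $w$ coordinates. Let $b_{k,j}$ equal $(1,x_k,\dots,x_k^{w-1})$ on the coordinates of the window of $k$, and zero elsewhere.

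Any $w$ vectors from one window are independent. A window contains at least $w$ requesters of class $j$ with probability at most $(e\omega\pi_j/w)^w\le2^{-w}$. If this happens in any window, send all class-$j$ requests uncoded and take $\mathcal U_j=\emptyset$. This adds at most $K^22^{-w}\le1$ to the rate. Lemma 3 now always applies.

The $n$ caches below a link are consecutive, so they meet at most $n/\omega+2$ windows. Their vectors therefore have rank at most $12n\pi_j+2w$. ∎

### D. Generalized Caching Scheme

Fix an allocation $m$ and one of the two cases $\mu=\mu^C$ and $\mu=\mu^S$. For now we allow memory $O(M_i)$ in layer $i$.

Classes with $KT_j<1$ are sent uncoded, which adds $O(1)$ to each rate. There remain $O(\log K)$ classes.

Let $S_i=M_i+\dots+M_L$, with $S_{L+1}=0$ and $S_0=\infty$. Think of the memory on a path from a user to the server as a half-line on which layer $i$ occupies $(S_{i+1},S_i]$. For $x>0$, let
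$$f_i(x)=\frac1x\,\bigl|(S_{i+1},S_i]\cap(x,2x]\bigr|.$$
Then $\sum_{i\geq 0}f_i(x)=1$. For $i\geq 1$, the sum of $xf_i(x)$ over all powers of two $x$ is at most $M_i$.

Smooth the allocation by setting
$$\tilde m_{i,j}=\sum_{j'\ge j}2^{-\eta(j'-j)}m_{i,j'}+M_i\,\varepsilon_{i,j}^{-\eta}\,\mathbf 1\{\varepsilon_{i,j}>1\}.\tag{10}$$
Summing geometric series gives $\sum_j\tilde m_{i,j}\lesssim M_i$. Let $I_j=\{i\le L:S_i<2^{j+1}\}$, and define
$$A_j=\sum_{i\in I_j}\frac{\tilde m_{i,j}}{\lambda_{i,j}},\qquad B_j=\sum_{i\in I_j:\ \varepsilon_{i,j}\le1}M_i,\qquad s_j=\frac{2^j}{\max\{2,A_j,B_j\}}.$$
In the case $\mu=\mu^S$, set $B_j=0$ instead.

Class $j$ is served in one of three ways, according to which term attains the maximum. We show in each case that its messages, on a link serving $u$ users, have rate
$$\lesssim\varphi(s_j,uT_j),\tag{11}$$
plus $O(\log K)$ in the third case.

*1) The maximum is $2$.* Multicast each requested file once. The rate is at most $\min\{2^j,auT_j\}$, which gives (11).

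*2) The maximum is $A_j$.* For each $i\in I_j$, serve a fraction $g_i=\tilde m_{i,j}/(\lambda_{i,j}A_j)$ of every file from layer $i$. Use the separate scheme with $\sigma=\max\{1,s_j/\lambda_{i,j}\}$. This takes memory $g_i2^j/\sigma\le\tilde m_{i,j}$.

By Lemma 2 and concavity, the rate is $\lesssim\varphi\bigl(s_j+\sum_ig_i\lambda_{i,j},\,uT_j\bigr)$. Moreover,
$$\sum_ig_i\lambda_{i,j}\lesssim\frac{1}{A_j}\sum_{i\in I_j}M_i<2s_j,$$
which gives (11).

*3) The maximum is $B_j$.* Let $Q\ge1$ be the power of two with $2Q\le B_j<4Q$. Since $B_j<2^{j+1}$, we have $2Q\le2^j$. Arrange the class in $Q$ rows and $\sigma_j=2^j/Q\le4s_j$ columns.

Treat the classes that have the same $Q$ as one group. For each $i$, serve a fraction $f_i(Q)$ of their files from layer $i$. The layers counted in $B_j$ are the lowest ones and occupy $(0,B_j]$. Hence every class of the group is rare at every layer with $f_i(Q)>0$.

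Among its users' requests in the group, a node of layer $i$ picks one of the highest class and fetches it by Lemma 4. Here $\pi_j\le a\varepsilon_{i,j}$, and the memory used is $Qf_i(Q)$.

The node fetches its other requests of class $j$ by the separate scheme with $\sigma=\sigma_j\varepsilon_{i,j}^{-\theta}$. This takes memory $Qf_i(Q)\varepsilon_{i,j}^\theta$, whose sum over the group is $\lesssim Qf_i(Q)$. All groups together therefore use memory $\lesssim M_i$.

The node passes what it has fetched down uncoded. Above layer $i$, Lemma 4 and the second part of Lemma 2 bound the rate by a constant times
$$f_i(Q)\bigl(\varphi(s_j,uT_j)+\log K\bigr).$$
Below layer $i$, the rate is at most $f_i(Q)\,auT_j$. This obeys the same bound, because there $uT_j\le1<2s_j$. Summing over $i$ gives the claim.

*Sources.* Finally, we keep popular classes off the upper hops. Cut all files into many equal slices, and run the scheme above on each slice. Every node of layer $i$ stores a fraction $f_i(2^j)$ of the slices of class $j$ in full, and acts as their *source*. Different layers take disjoint sets of slices, and the server is layer $0$. This takes memory at most $M_i$.

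A source can compute any class-$j$ message of its slices by itself, so we delete these messages from the hops above it. Other classes need such messages only at the overlay layers of class $j$. These layers are at or below the source, because $2Q\le2^j$. Consequently,
$$\text{hop $\ell$ carries no message of class $j$ unless }\ell\in I_j.\tag{12}$$

### E. Achievable Rates

**Proposition 1.** *There is a constant $c_0\geq1$, depending only on $\alpha$, such that the generalized scheme uses memory at most $c_0M_i$ in layer $i$. It achieves $R_\ell\lesssim\rho_\ell(\mu^C)+\log^2K$ in the case $\mu=\mu^C$. It achieves $R_\ell\lesssim\rho_\ell(\mu^S)+1$, with uncoded placement, in the case $\mu=\mu^S$.*

*Proof.* The memory was bounded above. Fix a hop $\ell$, let $J$ be its largest admissible class, and write $u=u_{\ell-1}$ and $\rho=uT_J$. The terms (11) with $j>J$ sum to $\lesssim\sum_{j>J}uT_j\lesssim\rho$.

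Now let $j=J-d$ with $d\ge0$. By (12), we may assume $\ell\in I_j$, so that all layers $i\ge\ell$ lie in $I_j$. We claim that
$$\sum_{i\ge\ell}\mu_{i,J}\le2^{(\beta+\eta)d}(A_j+B_j).\tag{13}$$
There are three kinds of layers.

- If $\mu=\mu^S$ or $\varepsilon_{i,J}>1$, then $\mu_{i,J}\le m_{i,J}/\lambda_{i,J}$. This is at most $2^{(\beta+\eta)d}\tilde m_{i,j}/\lambda_{i,j}$, by (10) and $\lambda_{i,j}\le2^{\beta d}\lambda_{i,J}$.
- If $\mu=\mu^C$ and $\varepsilon_{i,j}\le1$, then $\mu_{i,J}\le M_i$, which is counted in $B_j$.
- Otherwise $1<\varepsilon_{i,j}\le2^{\beta d}$. Then (10) gives $\tilde m_{i,j}/\lambda_{i,j}\ge M_i\varepsilon_{i,j}^{-1-\eta}\ge2^{-(\beta+\eta)d}\mu_{i,J}$.

This proves (13). Together with (3) and $1-\beta-\eta=\eta$, it gives $s_j\le3\cdot2^{-\eta d}\rho$. Since $uT_j=2^{\beta d}\rho$ and $\eta+\beta<1$,
$$\varphi(s_j,uT_j)\le3\rho\,2^{-(\eta-\theta(\eta+\beta))d}\le3\rho\,2^{-\eta d/2}.$$
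The sum over $d$ is $\lesssim\rho$. The additive terms of case 3 total $O(\log^2K)$, and that case does not occur when $\mu=\mu^S$. ∎

## VI. Proof of Theorem 1

We first show that a loss in memory can be traded for a loss in rate.

**Lemma 5.** *Let $\gamma,\gamma'\ge1$ and $h=\lceil\log(\gamma\gamma')\rceil$. Compute $\mu$ by either formula in (2) from any nonnegative array $m$. Compute $\mu'$ by the same formula from $m'_{i,j}=m_{i,j+h}/\gamma$ and from memories $M_i'\ge M_i/\gamma$. If*
$$2^j\le\gamma'u_{\ell-1}T_j\Bigl(1+\sum_{i\ge\ell}\mu_{i,j}\Bigr),\tag{14}$$
*then $\rho_\ell(\mu')\le(2\gamma\gamma')^\beta u_{\ell-1}T_j$.*

*Proof.* If $j<h$, use class $0$. Otherwise, (2) gives $T_{j-h}\mu'_{i,j-h}\ge T_j\mu_{i,j}/\gamma$, so class $j-h$ is admissible for $\mu'$. In both cases $\rho_\ell(\mu')\le2^{\beta h}u_{\ell-1}T_j$. ∎

### A. Proof of the Inner Bounds

Given an allocation $m$, apply Lemma 5 with $\gamma=c_0$ and $\gamma'=1$. It yields an allocation $m'$ for the memories $M_i/c_0$ with $\rho_\ell(\mu')\lesssim\rho_\ell(\mu)$ for all $\ell$. The generalized scheme for $m'$ fits into the actual caches. Proposition 1 gives the left inclusions in (4) and (5). ∎

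### B. Proof of the Outer Bounds

Appendix A proves the following.

**Proposition 2.** *Under the assumptions of Theorem 1, let $R\in\mathcal R^\star$ and $\mu=\mu^C$, or let $R\in\mathcal R^{\rm sep}$ and $\mu=\mu^S$. There is a nonnegative array $m$ with $\sum_jm_{i,j}\lesssim M_i$ such that every hop $\ell$ has a class $j$ satisfying both (14) with $\gamma'=8$ and $u_{\ell-1}T_j\lesssim R_\ell+1$.*

Lemma 5, with a large enough constant $\gamma$, turns this array into an allocation with $\rho_\ell\lesssim R_\ell+1$ for all $\ell$. This gives the right inclusions in (4) and (5). ∎

## VII. Proof of Theorem 2

### A. Proof of Part (a)

For the lower bound, write $\bar M=\max\{M,1\}$ and $r=r(u)$. We may assume $r\ge8$. Apply Lemma 6 of Appendix A with $G$ empty and
$$\tau\pi_n=\min\{p_n,1/(u\bar M)\},\qquad\nu=r\bar M,\qquad s=\lfloor r/8\rfloor.$$
Here $u\tau=r$ and $\Gamma\le sM\le\nu/8$. The rate is thus at least $s/8\ge r/64-1$.

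For achievability with $M<4$, multicast each requested file once. The rate is at most $\sum_n\min\{1,up_n\}\le4r(u)$.

For $M\ge4$, let $Q$ be the power of two in $(M/4,M/2]$. Every user stores the files $n<Q$ in full. Serve the $O(\log K)$ classes with $Q\le2^j\le KQ$ by Lemma 4, and send the later classes uncoded. If $P_j$ is the probability of class $j$, the rate is
$$\lesssim\sum_{j:\,2^j\ge Q}\min\{2^j/Q,\ uP_j\}+\log^2K.$$
This covers the uncoded classes too, since for them $2^j/Q>K\geq uP_j$. For every file $n$ in class $j-1$ we have $P_j\le2^jp_n$. Hence the $j$th term is at most
$$2\sum_{n\text{ in class }j-1}\min\{1/Q,\ up_n\},$$
and the whole sum is at most $8r(u)$. ∎

### B. Proof of Part (b)

Let $M=L$. For $g=1,\dots,L$, put $z_g=L^32^g$. The library has $L$ levels. Level $g$ consists of $Lz_g$ equally likely files, with total probability $P_g\propto L^{-g}$. Thus $L^{1-g}/2\le P_g\le L^{1-g}$.

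Let each link of hop $L+1-g$ serve $v_g=L^gz_g$ users. Then $\log K=O(L\log L)$, so $\log^2K\lesssim z_g$. Also,
$$r(v_g)\le\sum_{g'\le g}z_{g'}+v_g\sum_{g'>g}P_{g'}\le4z_g.$$
By part (a), the rates $O(z_g)$ are simultaneously feasible.

In a separate placement, some level $g$ receives at most $F$ bits per user on average. The same is then true under some link of hop $L+1-g$. Apply Lemma 6 to this link. Take $\pi$ uniform on level $g$, $\tau=P_g$, $\nu=Lz_g$, and $s=\lfloor\nu/8\rfloor$, and let $G$ consist of all other files. Then $\Gamma\le s$, so the rate is at least $s/8\ge Lz_g/128$. ∎

**Remark 1.** The term $\log^2K$ in part (a) cannot be replaced by a constant. Keep $M$ and the level sizes above, with $L$ a power of two. For each $g$, cut the users into consecutive runs of length $Lz_g/8$. Take $P_1\ge1/2$, and choose $v_1,P_2,v_2,\dots$ in turn, with the $v_g$ increasing powers of two, so that:

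- with probability at least $1/2$, some run among $v_g$ users requests only files of level $g$;
- $v_g\sum_{g'>g}P_{g'}\le1$.

Then $r(v_g)\le2z_g+1$.

For each $g$, add up over the runs the information that a run's caches hold about level $g$, given the earlier levels. The runs are nested, so these totals telescope as in (17) below, and their sum over $g$ is at most $KMF$. Hence, for some $g$ and some link of the corresponding hop, the average information per run is at most $Lz_gF/8$. Repeat the proof of Lemma 6 with $S$ a random run that requests only level $g$. It gives rate at least $Lz_g/64\gtrsim L(r(v_g)+1)$ for any code.

## Appendix A: Lower Bounds

### A. A Single Link

Fix a link that serves $u$ users. For a set $S$ of these users, let $Z_S$ denote all caches on the paths from the link down to $S$, excluding the sender's cache.

**Lemma 6.** *Let $\pi$ be a distribution on a set $\mathcal C$ of files, with $\tau\pi_n\le p_n$ and $\pi_n\le1/\nu$ for all $n$. Let $G$ be a collection of files outside $\mathcal C$, and let $s$ be an integer with $1\le s\le\min\{u\tau,\nu\}$. Let $\Gamma F$ be the average of $I(W_{\mathcal C};Z_S\mid G)$ over all sets $S$ of $s$ users. Then the link has rate at least*
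$$s\Bigl(\frac14-\frac\Gamma\nu\Bigr)-o(1).$$

*Proof.* Generate the requests so that each user is independently *marked* with probability $\tau$, and marked users draw their requests from $\pi$. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with probability at least $1/2$, there are $s$ or more marked users. In that event, choose a set $S$ of $s$ of them uniformly. Then $S$ is a uniform $s$-set, and its requests $d_1,\dots,d_s$ are i.i.d. with law $\pi$, independently of $S$.

For fixed requests, the link's message and $Z_S$ determine what the users in $S$ decode. By Fano's inequality, the expected message length is at least
$$\tfrac12\,\mathbb E\,H(W_{d_1},\dots,W_{d_s}\mid Z_S,G)-o(F).\tag{15}$$

Let $t=\lfloor\nu/s\rfloor\ge\nu/(2s)$, and draw $t$ independent copies of $(d_1,\dots,d_s)$. Since $ts\pi_n\le1$, the mean number of distinct files drawn is
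$$\sum_n\bigl(1-(1-\pi_n)^{ts}\bigr)\ge ts/2.$$
By subadditivity of entropy, $t$ times the expectation in (15) is at least $(ts/2-\Gamma)F$. The claim follows. ∎

### B. Proof of Proposition 2

Put $r_\ell=R_\ell+1$. Fix a code with $F$ so large that the $o(1)$ terms in Definition 1 and Lemma 6 total less than one.

If $u_{\ell-1}<36ar_\ell$, then class $0$ has the required properties for hop $\ell$, whatever $m$ is. Discard these hops. For each other hop, let $j_\ell$ be the largest $j$ with $u_{\ell-1}T_j\ge36ar_\ell$, and let
$$x_\ell=u_{\ell-1}T_{j_\ell}<72ar_\ell .$$
Class $j_\ell$ is complete, because $2^{j_\ell}\le(K/2)^{1/\beta}\le N/2$.

Write $j=j_\ell$ and $s=\lceil8r_\ell\rceil\le x_\ell/(4a)$. If $2^j<s$, then (14) holds trivially. Otherwise, by (1), Lemma 6 applies with $\pi$ uniform on class $j$, $\tau=T_j/(4a)$, and $\nu=2^j$. It shows that $\Gamma>2^j/8$ on every link of the hop. So (14) follows once we show
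$$\bar\Gamma\le x_\ell\sum_{i\ge\ell}\mu_{i,j},\tag{16}$$
where $\bar\Gamma$ is the average of $\Gamma$ over the links of hop $\ell$.

*Separate placement.* Let $m_{i,j}F$ be the average number of bits that a cache of layer $i$ devotes to class $j$. Let $G$ consist of all other classes. A given node of layer $i$ below the link lies on a path to $S$ with probability at most $\min\{1,su_i/u_{\ell-1}\}$. Therefore
$$\bar\Gamma\le\sum_{i\ge\ell}\min\{u_{\ell-1}/u_i,\ s\}\,m_{i,j}\le x_\ell\sum_{i\ge\ell}\mu^S_{i,j}.$$

*Arbitrary placement.* Call hop $\ell$ a *record* if $j_\ell>j_{\ell'}$ for every remaining hop $\ell'>\ell$. It suffices to treat records. Indeed, any other hop $\ell$ lies above a record $\ell'$ with $j_{\ell'}\ge j_\ell$. Inequality (14) for hop $\ell'$ and class $j_{\ell'}$ implies (14) for hop $\ell$ and the same class, and $u_{\ell-1}T_{j_{\ell'}}\le x_\ell$.

Write $W^j$ for class $j$ and $W^{<j}$ for the earlier classes. For a node $v$ of layer $\ell-1$ and $i\ge\ell$, let $Z_{v,i}$ be the caches of its descendants in layer $i$. Define
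$$\Phi_i(\ell,j)=\frac{u_i}{KF}\sum_{v\text{ in layer }\ell-1}H\bigl(Z_{v,i}\mid W^{<j},Z_{v,\ell},\dots,Z_{v,i-1}\bigr).$$
Then $0\le\Phi_i\le M_i$. Since entropy is subadditive and conditioning reduces it,
$$\Phi_i(\ell',j')\le\Phi_i(\ell,j)\quad\text{whenever }\ell'\le\ell\text{ and }j'\ge j.\tag{17}$$

For each record $\ell\le i$, set
$$m_{i,j_\ell}=\Phi_i(\ell,j_\ell)-\Phi_i(\ell,j_\ell+1),$$
and set all other entries to zero. Going up the tree, the classes of the records increase strictly. By (17), the differences telescope, and $\sum_jm_{i,j}\le M_i$.

Fix a record $\ell$, let $j=j_\ell$, and take $G=W^{<j}$. Among the layers $i\ge\ell$, those where class $j$ is frequent lie above those where it is rare. Enlarge $Z_S$ to include all of $Z_{v,i}$ for the frequent layers, and apply the chain rule from the top down. Each rare layer contributes at most $s$ caches. Averaging over $v$ gives
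$$\bar\Gamma\le\sum_{i\ge\ell:\ \varepsilon_{i,j}>1}\frac{u_{\ell-1}}{u_i}\,m_{i,j}+s\sum_{i\ge\ell:\ \varepsilon_{i,j}\le1}M_i.\tag{18}$$

Finally, for every pair with $\varepsilon_{i,j}\le1$, replace $m_{i,j}$ by $\varepsilon_{i,j}M_i$. This keeps $\sum_jm_{i,j}\lesssim M_i$. Now $\mu^C_{i,j}=M_i$ for rare pairs, and $\mu^C_{i,j}=m_{i,j}/\varepsilon_{i,j}$ for frequent pairs. Thus (18) implies (16). ∎

## Appendix B: Worst-Case Gaps

This appendix proves Corollary 1.

### A. Tension

*Upper bound.* For each $\ell$, apply (4) to a tuple that attains $R^{\min}_\ell$. We obtain a class $j_\ell$ with $u_{\ell-1}T_{j_\ell}\lesssim R_\ell^{\min}+1$ that satisfies (3) with $\mu_{i,j}=M_i/\lambda_{i,j}$.

Set $m_{i,j}=M_i$ for these at most $L$ classes, and $m_{i,j}=0$ otherwise. Each $j_\ell$ is then admissible for $\mu^S$. Lemma 5 with $\gamma=L$ and $\gamma'=1$, followed by (5), gives the claim.

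*Lower bound.* Take $K_1=\dots=K_{L-1}=2$ and $K_L=u=\lceil8^{\beta L}\rceil$. Give layer $L-1$ memory $M=4^L$, and give the other layers none. A link of hop $\ell<L$ lies above $n_\ell=2^{L-\ell}$ caches.

Allocating all memory to the class with $2^j=n_\ell M$ makes that class admissible for hop $\ell$ under $\mu^S$. By (5),
$$R_\ell^{\min}\lesssim r_\ell,\qquad\text{where}\quad r_\ell=n_\ell u(n_\ell M)^{-\beta}\ge2^{\beta L}\gtrsim\log^2K.$$

Now take any allocation $(m_j)$ for layer $L-1$, with largest admissible classes $j_\ell$ under $\mu^C$. Suppose that $2^{j_\ell}>5n_\ell M/L$ for all $\ell<L$. By (3),
$$2^{\alpha j_\ell}\le2n_\ell u\qquad\text{or}\qquad2^{j_\ell}\le2n_\ell m_{j_\ell}.$$
Since $\beta/\alpha<1/2$, the first alternative gives $2^{j_\ell}\le4n_\ell8^{L/2}\le5n_\ell M/L$. So the second holds.

If $g\geq1$ hops share a class $j$, their values $n_\ell$ differ by a factor of at least $2^{g-1}\ge g$. Hence $m_j>5gM/(2L)$. Summing over $j$ exceeds $M$, a contradiction.

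Some hop therefore has $2^{j_\ell}\le5n_\ell M/L$, and so $\rho_\ell(\mu^C)\ge(L/5)^\beta r_\ell$. The outer bound in (4) completes the proof. ∎

### B. Coding Across Files

*Upper bound.* Given $R\in\mathcal R^\star$, take from (4) an allocation $m$ and classes $j_\ell$, admissible under $\mu^C$, with $u_{\ell-1}T_{j_\ell}\lesssim R_\ell+1$. Let $h=\lceil(\log L)/\alpha\rceil$, and put
$$\hat m_{i,j}=m_{i,j+h}+\frac{M_i}L\,\mathbf 1\bigl\{j+h\in\{j_1,\dots,j_L\}\bigr\}+\frac{M_i}{\varepsilon_{i,j}}\,\mathbf 1\{\varepsilon_{i,j}>1\}.$$
Then $\sum_j\hat m_{i,j}\lesssim M_i$. Compute $\hat\mu^S$ from $\hat m$. For $j=j_\ell-h\ge0$, we claim that $\hat\mu^S_{i,j}\ge2^{-\alpha h}\mu^C_{i,j_\ell}$.

- If $\varepsilon_{i,j_\ell}>1$, this follows from the first term of $\hat m$.
- If $\varepsilon_{i,j}\le1$, it follows from the second term, since $2^{\alpha h}\ge L$.
- Otherwise $1<\varepsilon_{i,j}\le2^{\beta h}$, and it follows from the third term, since $2\beta<\alpha$.

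Hence class $\max\{j_\ell-h,0\}$ is admissible under $\hat\mu^S$, and the rate has grown by at most $2^{\beta h}\lesssim L^{1-1/\alpha}$. Lemma 5 and (5) give the claim.

*Lower bound.* Take $K_1=\dots=K_{L-1}=2$ and $K_L=2^L$. Give the users memory $L$, and give the other layers none. The allocation $m_j=(1-2^{-\beta})LT_j$ gives $\mu^C_{L,j}=(1-2^{-\beta})L$ for every $j$. Hence
$$\rho_\ell(\mu^C)\lesssim r_\ell,\qquad\text{where}\quad r_\ell=u_{\ell-1}(u_{\ell-1}L)^{-\beta/\alpha}\ge(2^L/L)^{1/2}\gtrsim\log^2K.$$
By (4), a constant multiple of $(r_1,\dots,r_L)$ is feasible.

For any allocation, admissibility under $\mu^S$ reads $2^{\alpha j}\le u_{\ell-1}(1+m_j)$. Suppose that the largest admissible classes satisfy $2^{\alpha j_\ell}>2u_{\ell-1}$ for all $\ell$. A class shared by $g\geq 1$ hops then has $m_j>2^g-1\ge g$. This gives $\sum_jm_j>L$, which is impossible.

Some hop therefore has
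$$\rho_\ell(\mu^S)\ge u_{\ell-1}(2u_{\ell-1})^{-\beta/\alpha}\gtrsim L^{1-1/\alpha}r_\ell.$$
The outer bound in (5) completes the proof. ∎
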